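# When does a dynamic follower reduce to a final-state-dependent finite-dimensional lower level?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which bilevel optimal control problems can be brought into the form studied by Benita and Mehlitz, where the lower level is a finite-dimensional program parametrized by the leader's final state. Our follower solves an analytic control-affine problem with $d$ states and quadratic control cost, subject to linear growth conditions. The leader's bounded control enters the follower's running cost linearly.

Suppose first that the leader may only add state equations. Under an observability assumption, an exact reduction exists either for all initial states of the follower or for almost none. The first case occurs precisely when the follower, apart from the terminal cost, is linear-quadratic up to coordinates, feedback and an exact differential. A reduction with accuracy $\varepsilon$ is always possible with $O(\log^d(1/\varepsilon))$ states, and an example shows that the exponent $d$ is optimal. Suppose next that the leader may also take additional decisions. Then an exact reformulation with a linear error bound always exists for $d=1$. For every $d\ge2$ there is a follower having no exact reformulation with a Hölder error bound.

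**Keywords:** Bilevel optimal control, Optimal value reformulation, Realization theory, Poisson algebra, Error bounds

## 1. Introduction and notations

Benita and Mehlitz [4] derive a maximum principle for problems of the form

$$F_0(x(T),y)+\int_0^TF_1(t,x,u,y)\,dt\to\min_{x,u,y},\qquad \dot x=F_2(t,x,u),\quad x(0)=x_0,\quad y\in\Psi(x(T)),\tag{1}$$

with control and terminal constraints. Here $\Psi$ is the solution set mapping of a finite-dimensional program

$$f(z,y)\to\min_y,\qquad y\in\Gamma(z).\tag{2}$$

In general bilevel optimal control [11, 18], the follower has his own dynamics and reacts to the whole control of the leader. However, the state in (1) can be enlarged to record information about $u$, and (2) may be nonconvex. So it is not clear how special the model (1), (2) is.

We study this question for the follower

$$V_T(q(T))+\int_0^T\Big[\tfrac12|v|^2+V(q)+u(t)\cdot h(q)\Big]dt\to\min_{q,v},\qquad \dot q=b(q)+\sigma(q)v,\quad q(0)=q_0.\tag{3}$$

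Here $q(t)\in\mathbb R^d$, the control $v$ is square integrable, and $u$ belongs to the set $\mathcal U$ of measurable functions $[0,T]\to[-1,1]^m$. One may read $u$ as a price on the output $h(q)$. Expanding $\frac12|h(q)+u|^2$ shows that tracking problems are covered too. We write $\varphi(u)$ for the optimal value of (3) and $R(u)$ for the set of optimal final states. The following assumptions hold throughout.

- **(A1)** The functions $b,\sigma,V,V_T,h$ are real-analytic on $\mathbb R^d$. Both $V$ and $V_T$ are bounded below, $\sigma$ and $\nabla h$ are bounded, and $|b(q)|\le C(1+|q|)$.
- **(A2)** Either (a) $\sigma$ is constant, $\nabla b$ is bounded and $|\nabla V(q)|\le C(1+|q|)$, or (b) $\sigma\sigma^\top$ is uniformly positive definite and $V(q)\le C(1+|q|^2)$.

Let $z$ solve a finite-dimensional differential equation driven by $u$. If $R(u)$ is described by a program with parameter $z(T)$, then appending $z$ to $x$ turns the constraint $y\in R(u)$ into that of (1). If $\varphi(u)$ is a function of $z(T)$, then the optimal value reformulation is an ordinary control problem with a terminal constraint. This remains true if the leader's cost depends on the follower's whole trajectory.

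After preparations in Section 2 we prove three results.

- **Exact reduction (Theorem 3.1).** Assume that the follower satisfies an observability condition along one extremal. If a certain Poisson algebra is finite-dimensional, both reductions exist for every $q_0$. Otherwise neither exists for almost every $q_0$, whatever lower level is used. The algebra is finite-dimensional if and only if the follower is linear-quadratic in disguise.
- **Approximate reduction (Theorem 4.1).** Accuracy $\varepsilon$ can always be reached with $O(\log^d(1/\varepsilon))$ states. For every $d$, an explicit follower needs at least $c\,(\log(1/\varepsilon)/\log\log(1/\varepsilon))^d$ states.
- **Additional decisions (Theorem 5.1).** If the leader may also choose auxiliary variables, every follower with $d=1$ has an exact reformulation with a linear error bound. For every $d\ge2$, an explicit follower has none with an error bound of any positive order.

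The closest earlier work concerns finite-dimensional filters. The tracking version of (3) underlies minimum energy estimation (Mortensen [12], Hijab [9]). In the stochastic theory, Beneš [2] found nonlinear filters related to linear ones by a gauge transformation, and Brockett [6] proposed classifying filters by Lie algebras. Yau and Hu [17] completed this classification under a maximal rank assumption. Theorem 3.1 is a deterministic classification of this kind. It needs (A1) and (A2), but allows fewer outputs and controls than states. It also starts from the follower's optimal decisions alone. We claim nothing about the stochastic problem. Representation questions for finite-dimensional bilevel programs are treated in [5].

Several tools are borrowed. Rank arguments and observation spaces come from realization theory [10, 13], and Lemma 2.2(ii) adapts Sussmann's construction of universal inputs [14]. Section 4 generates Fourier modes by brackets as in [1] and uses the Borsuk–Ulam theorem as in [8]. The splicing argument in Section 5 is a continuous version of the fooling set method for extended formulations (cf. [16]). To our knowledge, the three theorems are new.

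We use $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|_p$ for $L^p$ norms. The unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. Positive constants $C,c$ may change from line to line. For functions of $\zeta=(q,p)\in\mathbb R^{2d}$ we put
$$\{F,G\}=\nabla_qF\cdot\nabla_pG-\nabla_pF\cdot\nabla_qG,\qquad X_G=(\nabla_pG,-\nabla_qG).$$

## 2. Extremals and the observation space

For $a\in\mathbb R^m$ let
$$H_a(q,p)=p\cdot b(q)+\tfrac12|\sigma(q)^\top p|^2-V(q)-a\cdot h(q).$$
An *extremal* for $u\in L^\infty$ is a solution of $\dot\zeta=X_{H_{u(t)}}(\zeta)$. We denote the flow from time $0$ by $\Phi^u_t$. Each extremal defines a process of (3) with $v=\sigma^\top p$.

Consider the extremal starting at $(q_0,\eta)$. Let $\gamma(t)$ be its running cost up to time $t$ plus $V_T(q(t))$, and set
$$J(\eta,u)=\gamma(T),\qquad Q(\eta,u)=q(T),\qquad \Theta(\eta,u)=p(T)+\nabla V_T(q(T)).$$
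We call the extremal *optimal* if $\Theta=0$ and its process solves (3).

**Lemma 2.1.**

(i) Extremals exist on $[0,T]$ and satisfy $|\zeta(t)|\le C(1+|\zeta(s)|+\|u\|_1)$ for all $s,t\in[0,T]$.

(ii) Problem (3) is solvable, and every solution comes from an optimal extremal. Optimal extremals are uniformly bounded for $u\in\mathcal U$ and bounded $q_0$. In particular,
$$\varphi(u)=\min_\eta J(\eta,u),\qquad R(u)=\{Q(\eta,u)\mid J(\eta,u)=\varphi(u)\}.\tag{4}$$

**Proof:**
(i) In case (a) we have $|\dot\zeta|\le C(1+|\zeta|+|u|)$. In case (b), the function $E=H_0+K(1+|q|^2)$ is comparable to $1+|\zeta|^2$ for large $K$. Along an extremal, $\dot E=(\nabla h^\top u+2Kq)\cdot\dot q$, so $|\frac d{dt}\sqrt E|\le C(\sqrt E+|u|)$. In both cases Gronwall's lemma applies.

(ii) For bounded $q_0$, every process satisfies $\|q\|_\infty\le C(1+\|v\|_2)$. Its cost is therefore at least $\frac12\|v\|_2^2-C(1+\|v\|_2)$. The direct method gives existence, and optimal processes have bounded $\|v\|_2$ and $\|q\|_\infty$. Since the final state is free, the maximum principle holds in normal form with $\Theta=0$. Thus $\zeta(T)$ is bounded, and (i) applies. ∎

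We use the following standard consequences. The map $\Phi^u_t$ is a symplectic diffeomorphism, analytic in $(\zeta,u)\in\mathbb R^{2d}\times L^\infty$ and continuous in $u$ for the $L^1$ norm. For each $\rho>0$, the functions $J(\cdot,u)$ and $Q(\cdot,u)$, $u\in\mathcal U$, extend holomorphically to a common neighbourhood of $[-\rho,\rho]^d$ with a common bound. Finally, by variation of constants, the derivative of the flow in a direction $\delta u$ is
$$\delta\Phi^u_t=-D\Phi_t^u\,X_W,\qquad W=\int_0^t\delta u(s)\cdot(h\circ\Phi^u_s)\,ds.\tag{5}$$

**Definition 2.1. (Regular follower)**
The follower is *regular* if, for some $\hat u$ in the $L^\infty$-interior of $\mathcal U$, there is an extremal with $\Theta=0$ (and any initial state) that has the following property. The only solution $(\delta q,\delta p)$ of the linearized extremal system with $\nabla h(q(t))\,\delta q(t)\equiv0$ is zero.

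Equivalently, the differentials of the functions $h_i\circ\Phi^{\hat u}_t$ span $\mathbb R^{2d}$ at the initial point of this extremal. By (5), this is controllability of the linearized extremal system, a lower level analogue of the controllability assumption in [4]. It holds automatically if $\sigma$ and $\nabla h$ have rank $d$ everywhere.

**Definition 2.2. (Observation space)**
Let $D_a=\{\cdot,H_a\}$. A *word of length* $k\ge0$ is a function $D_{a_1}\cdots D_{a_k}h_i$. The *observation space* $\mathcal L$ is the linear span of all words and the constant $1$.

Elements of $\mathcal L$ are polynomials in $p$ with coefficients analytic in $q$. Put $A_i=D_{e_i}-D_0=\nabla h_i\cdot\nabla_p$. Then $\{\cdot,h_i\}=-A_i$, and the Jacobi identity gives $\{\cdot,D_aG\}=[D_a,\{\cdot,G\}]$. By induction:

$$\text{for }G\in\mathcal L,\ \ \{\cdot,G\}\text{ is a combination of products of }D_0,A_1,\dots,A_m,\text{ each containing some }A_i.\tag{6}$$

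In particular, $\mathcal L$ is closed under the Poisson bracket. We call points $\zeta_1,\dots,\zeta_N$ *independent* if $F\mapsto(F(\zeta_j))_j$ maps $\mathcal L$ onto $\mathbb R^N$.

**Lemma 2.2.**

(i) If $\sum_j\lambda_jF(\zeta_j)=0$ for all $F\in\mathcal L$, then the same relation holds for the points $\Phi^u_t\zeta_j$ and for the points $(\Phi^u_t)^{-1}\zeta_j$.

(ii) Let $\zeta_1,\dots,\zeta_N$ be independent, $\tau\in(0,T]$ and $\hat u\in L^\infty$. There are controls $u$, arbitrarily close to $\hat u$ in $L^\infty$ and equal to $\hat u$ on $(\tau,T]$, such that $\mathbf 1$ and the vectors $(h_i(\Phi^u_t\zeta_j))_j$, $i\le m$, $t\le\tau$, span $\mathbb R^N$.

(iii) Let $S\subseteq\mathbb R^{2d}$. If $\mathcal L|_S$ is finite-dimensional, it equals the span of $1$ and the functions $h_i\circ\Phi^u_t|_S$. In particular, its elements grow at most linearly on $S$.

**Proof:**
(i) For a constant control, $t\mapsto\sum_j\lambda_jF(\Phi_t\zeta_j)$ is analytic on $[-T,T]$, and all its derivatives vanish at $0$. Composition gives the claim for piecewise constant controls, and these are dense in $L^1$.

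(ii) We first construct some control with the spanning property. Suppose it is defined on $[0,t^*]$ with $t^*<\tau$, and that $\lambda\neq0$ is orthogonal to $\mathbf 1$ and to all vectors obtained so far. By (i), the current points $\zeta_j^*$ are independent. Hence some word $F=D_{a_1}\cdots D_{a_k}h_i$ satisfies $\sum_j\lambda_jF(\zeta^*_j)\ne0$. This number equals $\partial_{t_1}\cdots\partial_{t_k}g(0)$, where
$$g(t_1,\dots,t_k)=\sum_j\lambda_j\,h_i\big(\Phi^{a_k}_{t_k}\circ\dots\circ\Phi^{a_1}_{t_1}\zeta_j^*\big).\tag{7}$$
So $g\neq0$ for some arbitrarily small nonnegative times. Appending the corresponding constant pieces enlarges the span. After at most $N-1$ steps we obtain a suitable control $\bar u$, which we continue by $\hat u$.

The spanning property is witnessed by a nonzero determinant. Along $\hat u+s(\bar u-\hat u)$ this determinant is analytic in $s$, so it is nonzero for arbitrarily small $s$.

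(iii) Let $N=\dim\mathcal L|_S$ and choose independent points $\zeta_1,\dots,\zeta_N\in S$. There are $\lambda_j\in\mathcal L|_S$ with $F(\zeta)=\sum_j\lambda_j(\zeta)F(\zeta_j)$ for all $F\in\mathcal L$ and $\zeta\in S$. By (i), the same identity holds for $h_i\circ\Phi_t^u$. Thus the restrictions of these functions lie in $\mathcal L|_S$. By (ii), they span it together with $1$. Their growth is linear by Lemma 2.1(i). ∎

## 3. Exact final-state models

**Definition 3.1. (Final-state model)**
Fix $q_0$. Consider a system
$$\dot z=\Xi(t,z,u),\qquad z(0)=z_0\in\mathbb R^n,\tag{8}$$
with $\Xi\in C^1$, solvable on $[0,T]$ for every $u\in\mathcal U$. It is a *response model* if there is a set-valued mapping $\Psi$ with $R(u)=\Psi(z(T))$ for all $u\in\mathcal U$. It is a *value model* if there is a function $\tilde\varphi$ with $\varphi(u)=\tilde\varphi(z(T))$ for all $u\in\mathcal U$.

Nothing is assumed about $\Psi$ or $\tilde\varphi$, so our negative results cover every lower level problem. In our positive results, $\tilde\varphi$ is the optimal value function of a smooth program in variables $(\eta,y)\in\mathbb R^{2d}$, and $\Psi$ collects the $y$-components of its solutions.

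**Definition 3.2. (Hidden linear-quadratic follower)**
The follower is *hidden linear-quadratic* if there are an analytic diffeomorphism $w$ of $\mathbb R^d$ and an analytic function $\chi$ with the following property. In the canonical coordinates $(w,\pi)$ given by
$$w=w(q),\qquad p=\nabla w(q)^\top\pi+\nabla\chi(q),$$
the function $h$ is affine and $H_0$ is a polynomial of degree at most two.

Explicitly, in the coordinates $w$ the matrix $\sigma\sigma^\top$ is constant, both $h$ and $b+\sigma\sigma^\top\nabla\chi$ are affine, and
$$V-b\cdot\nabla\chi-\tfrac12|\sigma^\top\nabla\chi|^2\tag{9}$$
has degree at most two. So after a feedback, the dynamics are affine and the running cost is quadratic up to $\frac d{dt}\chi(q)$. The terminal cost is not restricted.

The next lemma shows that the leader can use his future control to read off what the follower remembers of the past.

**Lemma 3.1.**
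Let the follower be regular. For almost every $q_0$, the existence of a response model or a value model with $n$ states implies
$$\dim\mathcal L|_{\{q_0\}\times\mathbb R^d}\le n+1.$$

**Proof:**
*Step 1: the exceptional set.* Take $\hat u$ from Definition 2.1. Choose indices $i_\nu$ and times $t_\nu>0$, $\nu=1,\dots,2d$, such that the functions $h_{i_\nu}\circ\Phi^{\hat u}_{t_\nu}$ have independent differentials at the initial point of the extremal given there.

For $y\in\mathbb R^d$, consider the extremal for $\hat u$ ending at $(y,-\nabla V_T(y))$. Let $\kappa(y)$ be its initial state $q(0)$, and let $\Delta(y)$ be the determinant of these $2d$ differentials at its initial point. The function $\Delta$ is analytic and not identically zero, so $\kappa(\{\Delta=0\})$ is a null set. The critical values of $\kappa$ form a null set by Sard's theorem.

For fixed $v$, the cost is $C^1$ in $q_0$, with gradient bounded for bounded $q_0$ and $\|v\|_2$. Hence $\varphi(\hat u)$ is locally Lipschitz in $q_0$ and differentiable almost everywhere. Consider a point of differentiability. The cost of an optimal $v$ touches $\varphi(\hat u)$ from above there and has gradient $-p(0)$. So the optimal extremal is unique (cf. [7]).

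Fix $q_0$ outside these three null sets, and let $\hat\zeta$ be the optimal extremal for $\hat u$, with $\hat\zeta(0)=(q_0,\hat\eta)$. The matrix $\nabla_\eta\Theta(\hat\eta,\hat u)$ is invertible, because a nonzero kernel vector would give a nonzero kernel vector of $\nabla\kappa$. As $u\to\hat u$, the initial costates of optimal extremals converge to $\hat\eta$ by Lemma 2.1 and uniqueness. By the implicit function theorem, each $u$ near $\hat u$ has a unique optimal extremal, with initial costate $\eta(u)$ smooth in $u$. Consequently $\varphi$ is smooth near $\hat u$. Since $\varphi(u+\delta u)\le\varphi(u)+\int\delta u\cdot h(q)\,dt$ for the optimal $q$, we have
$$\varphi'(u)\,\delta u=\int_0^T\delta u\cdot h(q)\,dt.\tag{10}$$

*Step 2: probing by future controls.* Fix $0<\tau<\min t_\nu$. By (5), variations supported in $[\tau,T]$ move $\Phi_T^{\hat u}(\hat\zeta(0))$ in all directions. So there are $d$ such variations $g_1,\dots,g_d$ for which
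$$a\mapsto\eta\Big(u+\sum_i a_ig_i\Big)$$
is a local diffeomorphism at $a=0$, for all $u$ near $\hat u$.

From now on $u$ is near $\hat u$ and equals $\hat u$ on $(\tau,T]$. Let $Z(u,a)$ be the value at time $\tau$ of the optimal extremal for $u+\sum a_ig_i$. We claim that
$$z(\tau;u)=z(\tau;\tilde u)\ \Longrightarrow\ Z(u,a)=Z(\tilde u,a)\ \text{ for all small }a.\tag{11}$$
Indeed, the final states of the model agree for every common future control.

For a response model, the two optimal final states $q(T)$ therefore agree. Since $\Theta=0$, the two values $\zeta(T)$ agree, and we integrate backwards to time $\tau$.

For a value model, (10) shows that the two outputs $h(q(t))$ agree on $[\tau,T]$. The map $\zeta(\tau)\mapsto(h_{i_\nu}(q(t_\nu)))_\nu$ is injective near $\hat\zeta(\tau)$, uniformly for small $a$. This proves (11).

*Step 3: counting dimensions.* Suppose that $\{q_0\}\times\mathbb R^d$ contains $n+2$ independent points. Lemma 2.2(ii) yields $u^*$ near $\hat u$ and an $(n+1)$-dimensional space $\mathcal E$ of variations supported in $[0,\tau]$ with the following property. For each nonzero $\delta u\in\mathcal E$, the function $W$ in (5), with $u=u^*$ and $t=\tau$, is not constant on $\{q_0\}\times\mathbb R^d$.

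By (5), the derivative of $Z(\cdot,a)$ at $u^*$ in direction $\delta u$ is
$$D\Phi^{u^*}_\tau\big[(0,\delta\eta)-X_W\big].$$
If it vanishes, then $\nabla_pW=0$ at $(q_0,\eta(u^*+\sum a_ig_i))$. If this happens for all small $a$, then $W(q_0,\cdot)$ is constant on an open set, hence everywhere, and so $\delta u=0$.

Thus there are finitely many small $a^1,\dots,a^l$ such that $\delta u\mapsto(Z(u^*+\delta u,a^j))_j$ is an immersion at $0\in\mathcal E$. By (11), the continuous map $\delta u\mapsto z(\tau;u^*+\delta u)\in\mathbb R^n$ is injective near $0$. This contradicts invariance of domain. ∎

**Theorem 3.1. (Classification)**
Let (A1) and (A2) hold and let the follower be regular. Then the following statements are equivalent.

(i) The set of $q_0$ admitting a response model or a value model is not a null set.

(ii) The Poisson algebra $\mathcal L$ is finite-dimensional.

(iii) The follower is hidden linear-quadratic.

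(iv) For every $q_0$ there is a system with $3d+1$ states that is both a response model and a value model, with an analytic lower level problem in $2d$ variables.

**Proof:**
**(i) ⇒ (ii).** By Lemmas 3.1 and 2.2(iii), for all $q_0$ in a non-null set, every $F\in\mathcal L$ grows at most linearly on $\{q_0\}\times\mathbb R^d$. The coefficients of the monomials of degree at least two in $p$ vanish on this set. Being analytic, they vanish identically. So every $F\in\mathcal L$ is affine in $p$.

Now apply Lemma 2.2(i) to the relation $F(q,p+\xi)-2F(q,p)+F(q,p-\xi)=0$. It shows that $F\circ(\Phi^{\hat u}_t)^{-1}$ is affine in $p$ as well. Hence $E^2F=0$ whenever the vector field $E$ is the pullback of some $\partial_{p_i}$ by some $\Phi^{\hat u}_t$.

Let $\zeta_0$ be the initial point of the extremal in Definition 2.1. The Lagrangian subspaces $D\Phi^{\hat u}_t(\zeta_0)^{-1}(\{0\}\times\mathbb R^d)$, $t\in[0,T]$, have zero intersection by regularity. Taking symplectic complements, we see that they span $\mathbb R^{2d}$. So $2d$ of the fields $E$ form a basis at $\zeta_0$.

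Let $P$ be the lowest nonzero homogeneous Taylor term at $\zeta_0$ of some $F\in\mathcal L\setminus\{0\}$. Its second derivative along each basis vector vanishes, so $\deg P\le2d$. Therefore elements of $\mathcal L$ are determined by their Taylor polynomials of order $2d$ at $\zeta_0$.

**(ii) ⇒ (iii).** By Lemma 2.2(iii), every $F\in\mathcal L$ grows at most linearly on $\mathbb R^{2d}$. Hence
$$F=Y_F(q)\cdot p+\alpha_F(q)$$
with a bounded vector field $Y_F$. Let $K^i_s(q,p)=(q,p+s\nabla h_i(q))$. Then $F\circ K^i_s=(I+sA_i)F$ and $F\circ\Phi^0_t=e^{tD_0}F$. It follows that
$$F\circ K^j_s\circ\Phi^0_t\circ K^i_s=(I+sA_i)\,e^{tD_0}\,(I+sA_j)F.$$
At each fixed point $\zeta$, the left side is $O(|s|)$ as $|s|\to\infty$. Thus $A_ie^{tD_0}A_j=0$ on $\mathcal L$, and so $A_iD_0^kA_j=0$ for all $k\ge0$. By (6),
$$\{\{F,G\},G'\}=0\qquad\text{for all }F,G,G'\in\mathcal L.$$

By Lemma 2.2(iii) and regularity, there are $F_1,\dots,F_{2d}\in\mathcal L$ with independent differentials at $\zeta_0$. An analytic function that Poisson commutes with all of them is constant. Hence every bracket $\{F,G\}$ in $\mathcal L$ is constant. The constant matrix $(\{F_i,F_j\})$ is invertible, so the differentials of the $F_i$ are independent everywhere. Any $F\in\mathcal L$ commutes with all $F_i$ after we subtract a suitable combination of them. So $\mathcal L/\mathbb R$ is a symplectic vector space of dimension $2d$.

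Since the brackets are constant, the fields $Y_F$ commute. They span $\mathbb R^d$ at every point. If $Y_F$ vanishes at one point, it vanishes nearby, because it is invariant under the flows of the other fields. It then vanishes identically. So the kernel of $F\mapsto Y_F$ on $\mathcal L/\mathbb R$ has dimension $d$. It is spanned by functions $w_1,\dots,w_d$ of $q$ alone.

Complete these to a symplectic basis by functions $\pi_j=Y_j\cdot p+\alpha_j$. Then $Y_jw_i=\delta_{ij}$. The fields $Y_j$ are bounded, hence complete, so their flows define a transitive action of $\mathbb R^d$ on the state space. The map $w$ turns this action into translation. Therefore $w$ is a diffeomorphism and $Y_j=\partial/\partial w_j$.

The relations $\{\pi_i,\pi_j\}=0$ give $Y_i\alpha_j=Y_j\alpha_i$, so $\alpha_j=-Y_j\chi$ for an analytic function $\chi$. Thus $(w,\pi)$ are coordinates as in Definition 3.2, and $\mathcal L$ is the space of affine functions of them. Finally, $h_i\in\mathcal L$ is affine, and $\{\mathcal L,H_0\}\subseteq\mathcal L$ says that the gradient of $H_0$ is affine.

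**(iii) ⇒ (iv).** In the coordinates $(w,\pi)$, the extremal system is affine in state and control, with constant coefficients. Let $\xi^u$ be its solution starting at $(w(q_0),0)$. The solution starting at $(w(q_0),\eta)$ is $\xi^u(t)+B(t)\eta$, where $B$ is independent of $u$.

Along it, the running cost equals
$$p\cdot\dot q-H_u=\pi\cdot\dot w-H_u+\tfrac d{dt}\chi(q).$$
The term $\pi\cdot\dot w-H_u$ has degree at most two in $\eta$, and its quadratic part is independent of $u$. So its integral has the form $\gamma_0(T)+\gamma_1(T)\cdot\eta+\eta^\top S\eta$, where $S$ is a fixed matrix and $\dot\gamma_0,\dot\gamma_1$ are analytic functions of $(t,\xi^u,u)$.

Take $z=(\xi^u,\gamma_0,\gamma_1)$. The lower level minimizes
$$V_T(y)+\chi(y)-\chi(q_0)+\gamma_0(T)+\gamma_1(T)\cdot\eta+\eta^\top S\eta$$
over all $(\eta,y)$ such that $w(y)$ is the $w$-component of $\xi^u(T)+B(T)\eta$. By (4), this is a model of both kinds.

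**(iv) ⇒ (i)** is trivial. ∎

**Example 3.1.**
Let $\dot q=b(q)+v$ and $h(q)=q$. This follower is regular, and $w$ in Definition 3.2 must be affine. So statements (i)–(iv) hold if and only if $\nabla b-\nabla b^\top$ is constant and $V+\frac12|b|^2$ is a polynomial of degree at most two. This parallels the maximal rank filters in [17].

**Example 3.2.**
Consider the forced pendulum
$$\dot q_1=q_2,\qquad \dot q_2=-\sin q_1+v,\qquad h=q_1,\quad V=\tfrac12q_1^2,\quad V_T=0.$$
It is regular, since $\delta q_1\equiv0$ successively forces $\delta q_2$, $\delta p_2$ and $\delta p_1$ to vanish.

Suppose it were hidden linear-quadratic. Then $q_1$ and $q_2=D_0q_1$ would be affine in $w$, so $\partial_2\chi-\sin q_1$ would be affine in $q$. The second derivative of (9) with respect to $q_2$ would be $-2\cos q_1$ plus a constant, which is impossible. So for almost every initial state, a pendulum tracking the leader's signal has neither a response model nor a value model.

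**Remark 3.1.**
The bound on $\nabla h$ cannot be dropped. For $d=1$, $\dot q=v$, $V=h=\frac12q^2$ and $V_T=0$, the extremal system is linear in $\zeta$. Its fundamental matrix and the coefficients of the quadratic polynomial $J(\cdot,u)$ form a model. But $h$ is not affine in any global coordinate.

## 4. Approximate final-state models

**Definition 4.1. ($\varepsilon$-model)**
The system (8) is an *$\varepsilon$-value model* if there is a function $\tilde\varphi$ with $|\varphi(u)-\tilde\varphi(z(T))|\le\varepsilon$ on $\mathcal U$. It is an *$\varepsilon$-response model* if there is a mapping $\Psi$ with the following property. For all $u\in\mathcal U$, the set $\Psi(z(T))$ is nonempty, and each of its points lies within $\varepsilon$ of the final state of an $\varepsilon$-optimal process of (3).

The lower bound will be proved for the follower
$$\dot q=v,\quad q_0=0,\quad h(q)=q,\quad V_T=0,\quad V(q)=\tfrac{d+1}2|q|^2+\sum_i\cos q_i+\cos(\mathbf 1\cdot q).\tag{12}$$
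Here $V$ is convex, $\nabla^2V$ is bounded and $\nabla V(0)=0$. Extremals solve $\ddot q=\nabla V(q)+u$, and they are optimal exactly when $\dot q(T)=0$. For $u$ defined on $[0,\tau]$, let $u\oplus a$ denote its continuation by the constant $a$.

**Lemma 4.1.**
Let $G=\sum_jG_js^j$ be holomorphic and bounded by $1$ on the unit disc, and let $|G_\mu|\ge e^{-K}$. Then for $0<\delta\le1/72$,
$$\max_{[0,\delta]}|G|\ge\delta^\mu e^{-C(K+\mu+1)}$$
with an absolute constant $C$.

**Proof:**
Put $M=2\mu+\lceil2K\rceil+2$. The Taylor polynomial of order $M$ differs from $G$ by at most $2\delta^{M+1}$ on $[0,\delta]$. By the Bernstein–Walsh inequality, a polynomial of degree at most $M$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^M$ on the unit circle. So its coefficients are bounded by $6^M$. After rescaling,
$$e^{-K}\delta^\mu\le6^M\Big(\max_{[0,\delta]}|G|+2\delta^{M+1}\Big).$$
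Since $6^M\delta^{M-\mu}\le(36\delta)^{M-\mu}\le e^{-K}/4$, the last term can be absorbed on the left. ∎

We now make Lemma 2.2(ii) quantitative. Constants below do not depend on $k$.

**Lemma 4.2.**
For the follower (12) there are $\tau\in(0,T)$ and $r\in(0,\frac12]$ with the following property. Let $k\ge2$ and $N=k^d$, and let $\eta_1,\dots,\eta_N$ be the points of $\frac rk\{1,\dots,k\}^d$. Then there is a control $u^*:[0,\tau]\to[-r,r]^d$ whose extremals $q^j$ starting at $(0,\eta_j)$ satisfy:

(i) For some $a_j\in[-1,1]^d$, the optimal trajectory for $u^*\oplus a_j$ agrees with $q^j$ on $[0,\tau]$.

(ii) There are times $t_\nu\in[\tau/2,\tau]$ and indices $i_\nu$, $\nu=1,\dots,N-1$, such that each vector $\omega_\nu=(q^j_{i_\nu}(t_\nu))_j$ has distance at least $k^{-Ck}$ from the span of $\mathbf 1,\omega_1,\dots,\omega_{\nu-1}$.

**Proof:**
Two extremals starting at $(0,\eta)$ and $(0,\eta')$ with the same control satisfy
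$$|q(t)-q'(t)-t(\eta-\eta')|_\infty\le Ct^3|\eta-\eta'|_\infty.$$
Fix $\tau<\min\{1,T\}$ with $C\tau^2\le\frac12$.

Consider $\dot q(T)$ as a function of $(\eta,u,a)$, for the control $u\oplus a$. It vanishes at the origin, and its derivative in $a$ there is
$$\int_0^{T-\tau}\cosh\big(s\sqrt{\nabla^2V(0)}\big)\,ds,$$
which is positive definite. The implicit function theorem gives $r\in(0,\frac12]$ such that (i) holds for every control with values in $[-r,r]^d$.

For (ii), put $u^*=0$ on $[0,\tau/2]$ and proceed as in Lemma 2.2(ii). It suffices to prove the following claim. Let $\zeta_j=(x_j,p_j)$ be the points reached at some time in $[\tau/2,\tau)$, and let $\lambda\in\mathbb R^N$ with $|\lambda|_\infty=1$. Then a control with values in $\{0,re_1,\dots,re_d\}$ and duration at most $\tau/(2N)$ achieves $|\sum_j\lambda_jq^j_i|\ge k^{-Ck}$ for some $i$.

*Step 1: a Fourier mode detects $\lambda$.* Write $E_l(q)=\exp(\sqrt{-1}\,l\cdot q)$. For $j\ne j'$ we have $s\le|x_j-x_{j'}|_\infty\le1$, where $s=\tau r/(4k)$. Consider the Fejér kernel
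$$f(x)=\prod_{i=1}^d\Big|\frac1K\sum_{\nu=0}^{K-1}\exp(\sqrt{-1}\,\nu x_i)\Big|^2.$$
Its Fourier coefficients are nonnegative and sum to $f(0)=1$. For $|x|_\infty\le1$, it is bounded by $\prod_i\min\{1,C(Kx_i)^{-2}\}$.

Let $|\lambda_{j_0}|=1$. Group the points by the integer vector $(\lfloor|(x_j-x_{j_0})_i|/s\rfloor)_i$. Each group has at most $2^d$ points, and the zero vector belongs to $j_0$ alone. Thus
$$\sum_{j\ne j_0}f(x_j-x_{j_0})\le2^d\big[(1+C(Ks)^{-2})^d-1\big]\le\tfrac12$$
for a suitable integer $K\le Ck$. Testing $\lambda$ against $E_{K\mathbf 1}(x)f(x-x_{j_0})$, we find $l\in\{1,\dots,2K\}^d$ with
$$\Big|\sum_j\lambda_jE_l(x_j)\Big|\ge\tfrac12.$$

*Step 2: this mode is a combination of short words.* The complexification of $\mathcal L$ contains $q_i$, $p_i=D_0q_i$ and $\partial_iV=D_0p_i$. It is invariant under $\partial_{q_i}=\{\cdot,p_i\}$. Separating frequencies, we see that it contains $E_{\mathbf 1}$ and all $E_{e_i}$. So it contains $G_i=D_0E_{e_i}$, and
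$$\{E_l,G_i\}=-l_i\,E_{l+e_i}.$$
By (6), each $\{\cdot,G_i\}$ is a fixed noncommutative polynomial in $D_0,D_{re_1},\dots,D_{re_d}$. The constant $1=A_1p_1$ is also a combination of words.

Starting from $E_{\mathbf 1}$, we reach $E_l$ in at most $2dK$ steps. So $E_l$ is a combination of words in these operators, of length at most $Ck$, with coefficients of total modulus at most $C^k$. By Step 1, one such word $F$, of length $\mu\le Ck$, satisfies $|\sum_j\lambda_jF(\zeta_j)|\ge C^{-k}$.

*Step 3: from the word to a control.* Form the function $g(t_1,\dots,t_\mu)$ in (7) for this word. The points $\zeta_j$ lie in a fixed compact set. So for some fixed $r_0>0$, the function $g$ is holomorphic and bounded by $CN$ where $\sum|t_\nu|\le r_0$.

Let $g_\mu$ be its homogeneous Taylor term of degree $\mu$. By polarization, $\partial_{t_1}\cdots\partial_{t_\mu}g(0)$ is a signed sum of the values of $g_\mu$ on $\{0,1\}^\mu$. Hence $|g_\mu(\xi)|\ge C^{-k}$ for some $\xi\in\{0,1\}^\mu$. The function
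$$G(s)=\frac1{CN}\,g\Big(\frac{r_0s}{\mu+1}\,\xi\Big)$$
is bounded by $1$ on the unit disc and has $|G_\mu|\ge k^{-Ck}$. Lemma 4.1 with $\delta=\min\{1/72,\tau/(2Nr_0)\}$ proves the claim. ∎

**Theorem 4.1. (Number of states)**

(i) Let (A1) and (A2) hold, and fix $q_0$. For $0<\varepsilon\le\frac12$ there is a system with at most $C\log^d(1/\varepsilon)$ states that is both an $\varepsilon$-value model and an $\varepsilon$-response model. Its lower level is a polynomial program in $2d$ variables.

(ii) For the follower (12), any $T>0$ and all sufficiently small $\varepsilon$, every $\varepsilon$-value model and every $\varepsilon$-response model has at least
$$c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^d$$
states.

The constants depend on the follower, $q_0$ and $T$, but not on $\varepsilon$.

**Proof:**
(i) Choose $\rho$ such that all optimal extremals have $\eta\in[-\rho,\rho]^d$. Let $\eta_j$ be the $k^d$ tensor Chebyshev nodes of this cube, with Lagrange polynomials $\ell_j$. The model consists of the equations for $(q^j,p^j,\gamma^j)$ along the extremals starting at $(q_0,\eta_j)$. Its lower level is
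$$\sum_j\gamma^j(T)\,\ell_j(\eta)\to\min_{\eta,y},\qquad \eta\in[-\rho,\rho]^d,\quad y=\sum_jq^j(T)\,\ell_j(\eta).$$
The two sums interpolate $J(\cdot,u)$ and $Q(\cdot,u)$. For uniformly bounded holomorphic functions on a fixed neighbourhood of the cube, the interpolation error is at most $Ce^{-ck}$. (Apply [15, Theorem 8.2] to one variable at a time; the Lebesgue constants are $O(\log k)$.) By (4), it suffices to take $k=\lceil C\log(1/\varepsilon)\rceil$.

(ii) If $v^*$ is optimal, strong convexity shows that the cost of $v$ is at least $\varphi(u)+\frac12\|v-v^*\|_2^2$. With $q^*$ the optimal trajectory, this gives
$$\Big|\varphi(u+\delta u)-\varphi(u)-\int_0^T\delta u\cdot q^*dt\Big|\le C\|\delta u\|_1^2.\tag{13}$$

Suppose that two controls $u,\tilde u$ on $[0,\tau]$ give the same model state $z(\tau)$. We claim that
$$a\mapsto\varphi(u\oplus a)-\varphi(\tilde u\oplus a)\ \text{ has oscillation at most }C\sqrt\varepsilon\text{ on }[-1,1]^d.\tag{14}$$
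For a value model this is immediate. For a response model, strong convexity shows that the two optimal final states differ by at most $C\sqrt\varepsilon$. Both final velocities vanish, so the trajectories differ by at most $C\sqrt\varepsilon$ on $[\tau,T]$. By (13), $\nabla_a\varphi(u\oplus a)=\int_\tau^Tq^*dt$, and (14) follows.

Now take $k\ge3$ and the objects of Lemma 4.2. Project the vectors $\omega_\nu$ onto $\mathbf 1^\perp$. The resulting square matrix has norm at most $CN$ and determinant of modulus at least $k^{-Ck(N-1)}$. Therefore at least $N'=\lfloor(N-1)/2\rfloor$ of its singular values are at least $\beta=k^{-Ck}$, with a larger $C$. So there is a subspace $\mathcal E\subseteq\mathbb R^{N-1}$ of dimension $N'$ such that
$$\operatorname{dist}\Big(\sum_\nu s_\nu\omega_\nu,\ \mathbb R\mathbf 1\Big)\ge\beta|s|\qquad\text{for all }s\in\mathcal E.$$

Put $\ell=\beta/(C_1N)$ and
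$$\delta u_s=\ell^{-1}\sum_\nu s_\nu\,1_{[t_\nu-\ell,\,t_\nu]}\,e_{i_\nu}.$$
The trajectories $q^j$ are uniformly Lipschitz. So for large $C_1$, the vector $(\int\delta u_s\cdot q^j\,dt)_j$ lies within $\beta|s|/2$ of $\sum s_\nu\omega_\nu$. Moreover, $\|\delta u_s\|_1\le\sqrt N|s|$ and $\|\delta u_s\|_\infty\le\sqrt N|s|/\ell$.

Let $s\in\mathcal E$ have norm $\varrho=\beta/(C_2N^2)$, with $C_2$ large. Then $u^*\pm\delta u_s$ take values in $[-1,1]^d$. By (13) and Lemma 4.2(i), the vector
$$\Big(\varphi\big((u^*+\delta u_s)\oplus a_j\big)-\varphi\big((u^*-\delta u_s)\oplus a_j\big)\Big)_j$$
has distance at least $\beta\varrho-CN^{3/2}\varrho^2\ge\beta\varrho/2$ from $\mathbb R\mathbf 1$.

If the model has fewer than $N'$ states, the Borsuk–Ulam theorem gives such an $s$ for which $u^*\pm\delta u_s$ produce the same $z(\tau)$. Then (14) yields $k^{-Ck}\le C\sqrt{N\varepsilon}$. This is false for $k=\lfloor c\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$ with $c$ and $\varepsilon$ small. So the model has at least $N'$ states. ∎

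## 5. Models with additional decisions

So far the new states were determined by $u$. A convex follower can also be replaced by his optimality system, if the leader chooses the initial costate. We now allow reformulations with any such auxiliary decisions and ask what they achieve without convexity.

We require that a small terminal residual certifies near-optimality, in the spirit of the value function constraint qualifications in [4]. Near-optimality is measured by
$$\operatorname{gap}(u,y)=\inf_{(q,v)}\big[\text{cost of }(q,v)-\varphi(u)+|q(T)-y|\big],$$
where the infimum runs over all processes of (3).

**Definition 5.1. (Stable lifted model)**
Fix $q_0$. Consider a system
$$\dot z=\Xi(t,z,u,\omega),\qquad z(0)\in Z_0,\qquad\omega(t)\in\Omega,$$
with $\Xi\in C^1$ and compact sets $Z_0\subset\mathbb R^n$ and $\Omega\subset\mathbb R^l$. Assume that its solutions for $u\in\mathcal U$ and measurable $\omega$ exist on $[0,T]$ and are uniformly bounded.

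Together with a set $\mathcal M\subseteq\mathbb R^n\times\mathbb R^d$, it is a *lifted model* if $y\in R(u)$ holds exactly when some solution for $u$ satisfies $(z(T),y)\in\mathcal M$. It is *stable of order* $\theta>0$ if
$$\operatorname{gap}(u,y)\le C\operatorname{dist}\big((z(T),y),\mathcal M\big)^\theta$$
for all $u\in\mathcal U$, all solutions for $u$, and all $y$ for which this distance is at most $1$.

**Theorem 5.1. (Dimension threshold)**

(i) Let $d=1$ and let (A1) and (A2) hold. For every $q_0$ there is a lifted model that is stable of order $1$. It has analytic dynamics and no control $\omega$, the set $Z_0$ is a polytope, and $\mathcal M$ is a finite union of polyhedra.

(ii) Let $d\ge2$. The follower
$$(|q(1)|^2-1)^2-\tfrac12|q(1)|^2+\int_0^1\Big[\tfrac12|v|^2+u_1\cos q_1+u_2\sin q_1\Big]dt\to\min,\qquad\dot q=v,\quad q(0)=0,$$
satisfies (A1) and (A2), but has no lifted model that is stable of any order $\theta>0$.

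**Proof:**
(i) If $\sigma\equiv0$, then $R(u)$ is a fixed point and the claim is trivial. Otherwise $|\sigma|\ge c$ by (A2).

*Step 1: uniform finite order.* A bound on $J(\eta,u)$ gives bounds on $\|v\|_2$ and $\|q\|_\infty$. The equation
$$\dot p=-(b'+\sigma'v)\,p+V'+u\cdot h'$$
then gives $|p(t)|\ge c|\eta|-C$. Since $|v|\ge c|p|$, this bounds $\eta$. So there is $\rho$ such that $J(\eta,u)\ge J(0,u)+1$ for all $|\eta|\ge\rho$ and $u\in\mathcal U$.

Write $J^{(i)}$ for derivatives in $\eta$. The functions $J(\cdot,u)$ form a normal family near $[-\rho,\rho]$, and no limit of them is constant. By compactness, there are $M$, $c_0$ and $C_0$ such that
$$\max_{1\le i\le M}|J^{(i)}|\ge c_0,\qquad\max_{1\le i\le M+1}|J^{(i)}|\le C_0\qquad\text{on }[-\rho,\rho]\times\mathcal U.\tag{15}$$

*Step 2: the model.* The leader chooses nodes $-\rho=\eta_0\le\dots\le\eta_K=\rho$, which are kept as constant states. For each node, the model integrates $(q,p,\gamma)$ and their $\eta$-derivatives up to order $M$. Its final state thus contains all $Q(\eta_j,u)$ and all $J^{(i)}(\eta_j,u)$ with $0\le i\le M$. Suppressing $u$, we define $\mathcal M$ by two conditions.

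- For each $j<K$ there are $\mu\in\{1,\dots,M\}$ and signs $s_1,\dots,s_\mu\in\{\pm1\}$ such that
$$s_\mu J^{(\mu)}(\eta_j)\ge C_0(\eta_{j+1}-\eta_j),\qquad s_iJ^{(i)}(\eta_j)\ge0,\quad s_iJ^{(i)}(\eta_{j+1})\ge0\quad(1\le i<\mu).$$
- We have $y=Q(\eta_j)$ for some $j$ that minimizes $J(\eta_j)$.

This is a finite union of polyhedra.

*Step 3: optimal responses are accepted.* Start with a uniform grid of mesh at most $c_0/(2C_0)$. By (15), on each cell some $J^{(\mu)}$ has modulus at least $c_0/2$. By Rolle's theorem, each $J^{(i)}$ with $1\le i<\mu$ has at most $M$ zeros in this cell. Add all these zeros as nodes. Their number is bounded independently of $u$, so by repeating nodes we reach a fixed $K$. The first condition now holds. Every minimizer of $J$ is a node, so every $y\in R(u)$ is accepted by (4).

*Step 4: stability.* Let $(z(T),y)$ have distance $\delta$ from $\mathcal M$. Then the relations defining one of the polyhedra hold up to $C\delta$. On each cell $[\eta_j,\eta_{j+1}]$, (15) gives $s_\mu J^{(\mu)}\ge-C\delta$.

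Suppose that $s_{i+1}J^{(i+1)}\ge-C\delta$ on the cell. Then $J^{(i)}$ stays within $C\delta$ of the interval spanned by its two endpoint values. For $i\ge1$ this gives $s_iJ^{(i)}\ge-C\delta$ on the cell. Descending to $i=0$, we obtain
$$\varphi(u)\ge\min_jJ(\eta_j)-C\delta.$$
The second condition now yields $\operatorname{gap}(u,y)\le C\delta$. For $\delta=0$ it yields $y\in R(u)$.

(ii) Fix $N\in\mathbb N$. We show that a lifted model with $n$ states that is stable of order $\theta$ satisfies $n\ge\theta N$. Since $N$ is arbitrary, this proves the claim.

*Step 1: reduction to one variable.* Let $h(x)=(\cos x,\sin x)$ and
$$E_u(x)=\min_{\xi\in H^1_0(0,1)}\int_0^1\Big[\tfrac12\dot\xi^2+u\cdot h(tx+\xi)\Big]dt.$$
Minimizing over the other components of $q$ shows that the least cost of a process with $q_1(1)=x$ is
$$E_u(x)+\big(\max\{x^2-1,0\}\big)^2.\tag{16}$$
For small $\|u\|_\infty$, the functional defining $E_u$ is strongly convex. So $E_u(x)$ is smooth in $(u,x)$. We have $|E_u|\le C\|u\|_\infty$, and the derivative in $u$ at $u=0$ is
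$$(Lu)(x)=\int_0^1u(t)\cdot h(tx)\,dt.$$

The image under $L$ of the controls supported in any given interval is dense in $C^2[-2,2]$. Indeed, a functional annihilating this image is a compactly supported distribution whose Fourier transform vanishes on that interval, so it is zero.

*Step 2: a family of controls with $N+1$ ties.* Fix distinct points $x_0,\dots,x_N\in(-1,1)$. A dense subspace allows approximation with finitely many linear conditions met exactly. So there is $u_0$ such that $Lu_0$ is nonnegative on $[-2,2]$, vanishes exactly at the $x_j$, and has positive second derivative there. Choose disjoint compact intervals $I_j\subset(-1,1)$ around the $x_j$ on which $(Lu_0)''>0$.

For $j=1,\dots,N$, choose controls $g_j^-$ supported in $[0,\frac12]$ and $g_j^+$ supported in $[\frac12,1]$ with $(Lg_j^\pm)(x_i)=\delta_{ij}$ for $i=0,\dots,N$. Put
$$u(s,s')=\epsilon\Big(u_0+\sum_js_jg_j^--\sum_js_j'g_j^+\Big),\qquad s,s'\in\mathbb R^N.$$
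The function $E_{u(s,s')}/\epsilon$ extends smoothly to $\epsilon=0$. For small $(\epsilon,s,s')$, it has a unique minimizer in $I_j$, close to $x_j$, with a smooth minimum value $m_j$. For small $\epsilon>0$, all global minimizers of (16) are among these points.

Let $\Lambda=(m_j-m_0)_{j=1}^N$. At $(\epsilon,s,s')=0$ we have $\Lambda=0$, $\nabla_s\Lambda=I$ and $\nabla_{s'}\Lambda=-I$. Fix a small closed ball $B$ around $0$ and then a small $\epsilon>0$. The implicit function theorem gives a map $\beta$ on $B$ with $\Lambda(s,\beta(s))=0$. Moreover,
$$|\Lambda(s,\beta(\tilde s))-(s-\tilde s)|_\infty\le\tfrac12|s-\tilde s|_\infty\qquad(s,\tilde s\in B).\tag{17}$$

For the control $u(s,\beta(s))$, all $N+1$ local minimizers are global. Choose an optimal response $y_s$ whose first coordinate is the minimizer near $x_0$. Choose also a solution $z_s$ of the model for this control with $(z_s(1),y_s)\in\mathcal M$.

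*Step 3: splicing.* Let $s\neq\tilde s$ in $B$. After interchanging them if necessary, some component of $s-\tilde s$ equals $-|s-\tilde s|_\infty$. Consider the control $\bar u=u(s,\beta(\tilde s))$. By (17), every process with $q_1(1)\in I_0$ exceeds the optimal cost for $\bar u$ by at least $\epsilon|s-\tilde s|_\infty/2$. Every other process ends at distance at least $c$ from $y_{\tilde s}$. Hence
$$\operatorname{gap}(\bar u,y_{\tilde s})\ge c\,|s-\tilde s|.$$

On the other hand, run the model along $z_s$ until time $\frac12$, and then continue with the controls $u$ and $\omega$ of $z_{\tilde s}$. This gives a solution for $\bar u$. By Gronwall's lemma, it ends within $C|z_s(\frac12)-z_{\tilde s}(\frac12)|$ of $z_{\tilde s}(1)$. Stability and the boundedness of $B$ therefore give
$$|s-\tilde s|\le C\,\big|z_s(\tfrac12)-z_{\tilde s}(\tfrac12)\big|^\theta\qquad(s,\tilde s\in B).$$
So $B$ is the image of a subset of $\mathbb R^n$ under a $\theta$-Hölder map. Comparing Hausdorff dimensions yields $N\le n/\theta$. ∎
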